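# Distributed Filtering Design with Partial Sharing under Collective Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the consensus-based filter of Moradi, Gogineni, Venkategowda, and Werner, in which each agent transmits only $l$ of the $m$ entries of its estimate. The existing stability proof requires every agent to measure the whole state. We determine the best decay rate of the noise-free error that time-varying gains can provide, for every directed network and selection schedule satisfying a mild connectivity assumption. For periodic schedules, the agents can design such gains locally in an attack-free setup phase. On a fixed connected network, if the selection is shifted once every $m$ instants, one entry per instant suffices for every collectively detectable system, however unstable. The noise-free error vanishes in finite time under collective observability. For $l\le m/4$, a periodic schedule that is common to all agents and serves all such systems needs a period of order $m^2/l$, and this order is attained. The stabilized filter has bounded mean squared error under bounded-power Byzantine attacks. However, when information about unstable modes must pass through Byzantine agents, we prove a lower bound on this error that increases as fewer entries are shared.

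## I. Introduction

Sensor networks are used to monitor processes that no single sensor can observe. In a consensus-based filter, each agent corrects its prediction with its own measurement and with the estimates of its neighbors [2]. This exchange consumes bandwidth and lets compromised agents spread false data. Partial sharing, introduced for adaptive networks in [3], limits each message to a few entries of the current estimate.

Moradi et al. [1] apply this idea in their Byzantine-resilient consensus-based distributed filter (BR-CDF). Their main theorem states that the noise-free error is asymptotically stable for a sufficiently small consensus gain. Its proof inverts each local measurement information matrix, so every agent could already estimate the state alone. Among related schemes, the partial diffusion Kalman filter of [4] is analyzed for a stable state matrix, while [5] uses partial exchange inside an inner consensus loop. The filter of [6] uses short coded messages under a condition relating the instability of the system to the graph spectrum.

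More is known when whole vectors are exchanged. Detectability of each source component of the network is then the exact requirement [7], [8], and freshness indices allow finite-time convergence on switching graphs [9]. Other recent single-exchange designs obtain conditions that couple the dynamics with the graph [10], [11]. Nonlinear filtering of received values gives resilience on sufficiently redundant networks [12]. A stored vector could be sent piecewise to emulate these methods, but this needs additional buffers, and the messages would no longer be entries of the current estimate.

Our approach draws on time-varying feedback. Periodic gains can remove decentralized fixed modes [13], and [14] characterizes stabilizability of periodic plants by dynamic decentralized controllers. Closest in technique, Artstein and Weiss [15] drive the state of a single-input single-output system to zero by memoryless time-varying output feedback. We borrow this idea of nullification. To our knowledge, no earlier work gives an exact stability condition for a partial-sharing filter.

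This paper keeps the recursion and message format of [1] and redesigns the gains. Its contributions are as follows.

- Under a connectivity assumption that always holds in the setting of [1], we find the optimal decay rate for an arbitrary schedule. For periodic schedules, it is attained by gains that the agents compute without learning the topology or each other's sensors (Theorem 1).
- We give two classes of schedules for which this rate equals the limit under unrestricted communication, even with $l=1$ (Theorem 2 and Corollary 1). Common schedules of short period cannot do this for all systems (Theorem 3).
- For the gains of [1], we prove stability under every schedule, assuming local detectability and positive definite process noise (Proposition 1). The explicit gain bound of [1] can fail (Example 3).
- We bound the effect of bounded-power attacks from above for stabilizing gains. We bound it from below for all gains when the attackers control access to an unstable mode (Theorem 4).

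Section II gives the model and Section III the gain design. Section IV analyzes stability, and Sections V and VI treat attacks. Section VII contains examples, and Section VIII concludes.

***Mathematical Notations:*** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathrm{col}(\cdot)$ stacks its arguments. We write $\bar A=I\otimes A$, with the size of $I$ given by the context. The spectral radius of $M$ on an invariant subspace $\mathcal Z$ is $\mathrm{sr}(M|\mathcal Z)$, taken to be zero if $\mathcal Z=\{0\}$. Time intervals contain only integers.

## II. System Model and Byzantine Attack Model

The agents $\mathcal V=\{1,\dots,L\}$ observe

$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=H_ix(k)+v_i(k),\tag{1}$$

where $x(k)\in\mathbb R^m$. The noises are independent, white, zero-mean, and Gaussian, with covariances $Q$ and $R_i\succ0$. The matrix $A$ may be singular or unstable.

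The agents form a directed graph without self-loops, and $\mathcal N_i$ is the set of in-neighbors of $i$. A *component* is a strongly connected component. It is a *source* if no link enters it. A set $\mathcal U$ of agents is *collectively detectable* (or *observable*) if the pair $(A,\mathrm{col}(H_i)_{i\in\mathcal U})$ is.

Let $\rho_c$ be the largest modulus of an eigenvalue of $A$ that is unobservable from some source, with $\rho_c=0$ if there is none. No estimator can guarantee a rate below $\rho_c$, because that source receives no information about the corresponding mode.

The diagonal zero-one matrix $S_{ij}(k)$ marks the entries that $j\in\mathcal N_i$ delivers to $i$ at time $k$. We call these matrices the *schedule*. In [1], $S_{ij}(k)=S_j(k)$ has $l\ge1$ ones, which are shifted circularly by $\tau$ places at every instant. We call this the *ordinary shift* and write $p_e=l/m$. In the *held shift*, the ones move by one place at times $m,2m,\dots$ and otherwise stay fixed. Initial selections are arbitrary in both cases.

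As in [1], all agents run the filter, and agent $j$ transmits entries of $\bar x_j(k)=\hat x_j(k)+\delta_j(k)$. The perturbation $\delta_j$ is zero outside the Byzantine set $\mathcal B$, and the stacked perturbation satisfies $\mathbb E\|\delta(k)\|^2\le\eta$. With $e_i=\hat x_i-x$ and $e=\mathrm{col}(e_i)$, the network-wide mean squared error is

$$\mathrm{NMSE}=\limsup_{k\to\infty}\mathbb E\|e(k)\|^2 .$$

## III. Partial-Sharing Filter with Locally Designed Gains

Collect the measurement and consensus gains in $G_i(k)=[K_i(k)\;\;C_i(k)]$. The BR-CDF recursion is

$$\hat x_i(k+1)=A\hat x_i(k)+G_i(k)z_i(k),\qquad
z_i(k)=\begin{bmatrix}y_i(k)-H_i\hat x_i(k)\\ \sum_{j\in\mathcal N_i}S_{ij}(k)\big(\bar x_j(k)-\hat x_i(k)\big)\end{bmatrix}.\tag{2}$$

Without noise or attack, the error obeys

$$e_i(k+1)=Ae_i(k)+G_i(k)z_i(k),\qquad z_i(k)=\sum_jZ_{ij}(k)e_j(k),\tag{3}$$

where

$$Z_{ii}(k)=-\begin{bmatrix}H_i\\ \sum_{j\in\mathcal N_i}S_{ij}(k)\end{bmatrix},\qquad
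Z_{ij}(k)=\begin{bmatrix}0\\ S_{ij}(k)\end{bmatrix}\quad(j\in\mathcal N_i),$$

and all other blocks are zero.

Consider one known solution of (3). If the innovation $z_i(k)$ is nonzero, the gain

$$G_i(k)=-\frac{Ae_i(k)z_i^{\mathrm T}(k)}{\|z_i(k)\|^2}\tag{4}$$

gives $e_i(k+1)=0$. Our design uses random gains to make all innovations nonzero at the same instant, and then applies (4). By linearity, it is enough to treat a basis of initial errors, one at a time. The agents can generate these test solutions themselves, since (2) with $y_i\equiv0$ and $\delta\equiv0$ is (3) with $e_i=\hat x_i$.

**Algorithm 1: Local gain design for a periodic schedule.** Fix a stage length $N$ and put $T=LmN$.

1. For each $k\in[0,T)$ such that $N$ does not divide $k+1$, every agent draws $G_i(k)$ with independent standard Gaussian entries.
2. For $s=1,\dots,Lm$:
   - Set the stacked estimate at time $0$ to the $s$th unit vector of $\mathbb R^{Lm}$.
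   - Run (2) from time $0$ with $y_i\equiv0$ and $\delta\equiv0$ until the innovations $z_i(sN-1)$ are available.
   - Each agent defines $G_i(sN-1)$ by (4) with $e_i=\hat x_i$, or sets it to zero if $z_i(sN-1)=0$.
3. Run the filter (2) with these gains, repeated with period $T$.

Agent $i$ needs only $A$, $H_i$, $L$, $N$, its own index, and the schedule of its own links. The design takes $NLm(Lm+1)/2$ ordinary partial-sharing rounds, which are assumed to be exact and free of attacks.

## IV. Stability and Performance Analysis

We need disturbances to be able to spread through a component in bounded time.

**Assumption 1.** There is an integer $d\ge1$ with the following property. For every $k\ge0$ and all agents $j,i$ of the same component, that component contains a sequence $j=i_0,i_1,\dots,i_d=i$ with $Z_{i_ti_{t-1}}(k+t)\neq0$ for $t=1,\dots,d$.

Agents may repeat in this sequence. The assumption therefore holds with $d=L$ whenever every link always carries at least one entry and every agent has an in-neighbor or a nonzero $H_i$. This covers the setting of [1]. Links may also be idle: if all $H_i$ are nonzero and each component is strongly connected by the links used in any $b$ consecutive instants, one can take $d=bL$. No statistical assumption is placed on the schedule.

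Let $\Phi$ be the transition matrix of (3). Bounded gains *achieve the rate* $\rho>0$ if $\|\Phi(k+t,k)\|\le c\rho^t$ for some $c$ and all $k,t\ge0$. Exponential stability means achieving a rate below one.

After ordering the components, $\Phi$ is block triangular. Its diagonal block $\Phi_{\mathcal C}$ is the transition matrix of (3) with $i$ and $j$ restricted to the component $\mathcal C$. Put $Z_{\mathcal C}(k)=[Z_{ij}(k)]_{i,j\in\mathcal C}$. We call $u=\mathrm{col}(u_i)_{i\in\mathcal C}$ *silent on* $[k,k+t)$ if

$$Z_{\mathcal C}(k+s)\bar A^su=0,\qquad 0\le s<t .$$

A silent error produces no innovation in $\mathcal C$, so for every choice of gains

$$\Phi_{\mathcal C}(k+t,k)u=\bar A^tu.\tag{5}$$

Let $\rho_*$ be the infimum of all $\sigma>0$ for which some constant $c$ satisfies

$$\|\bar A^tu\|\le c\sigma^t\|u\|\quad\text{for all }\mathcal C,k,t\text{ and all }u\text{ silent on }[k,k+t).\tag{6}$$

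The main result shows that silent errors are the only obstacle to stability.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) No gains achieve a rate below $\rho_*$. Every rate above $\rho_*$ is achieved by gains taking finitely many values. In particular, the filter can be made exponentially stable if and only if $\rho_*<1$.*

*(b) Let the schedule have period $p$, and let $\mathcal Z_{\mathcal C}$ be the space of vectors silent on $[0,pm)$. Then*

$$\rho_*=\max_{\mathcal C}\ \mathrm{sr}(\bar A^p|\mathcal Z_{\mathcal C})^{1/p}.\tag{7}$$

*If $\rho_*\ge1$, no gains make every solution of (3) tend to zero.*

*(c) In the setting of (b), let $N\ge pm+d$ be a multiple of $p$. With probability one, the gains of Algorithm 1 achieve every rate above $\rho_*$. If $\rho_*=0$, they make every solution of (3) vanish in finite time, and by time $T+m$ on a strongly connected graph.*

*Proof.* The first claim of (a) follows from (5) and (6). The constructions rest on the following step.

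*Step 1: removing one error.* Fix a component $\mathcal C$ and an error $e(k)$ of the restricted recursion with $z_j(k)\ne0$ for some $j\in\mathcal C$. Let $d'\ge d$. We claim that, for Lebesgue-almost all gains on $[k,k+d')$,

$$z_i(k+d')\ne0\quad\text{for every } i\in\mathcal C.\tag{8}$$

Fix $i$. There is a sequence $j=i_0,\dots,i_{d'}=i$ with $Z_{i_ti_{t-1}}(k+t)\neq0$ for all $t$. Indeed, Assumption 1 always provides a next step, so we may take $d'-d$ such steps and then apply the assumption once more to reach $i$.

Each innovation is a vector of polynomials in the entries of the earlier gains. By (3),

$$z_{i_t}(k+t)=Z_{i_ti_{t-1}}(k+t)\,G_{i_{t-1}}(k+t-1)\,z_{i_{t-1}}(k+t-1)+\cdots,$$

where the omitted terms do not involve $G_{i_{t-1}}(k+t-1)$. If the two outer factors are nonzero, this expression is not constant in that gain. By induction on $t$, $z_i(k+d')$ is not identically zero. A nonzero polynomial vanishes only on a null set, which proves (8).

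When (8) holds, applying (4) at time $k+d'$ sets the whole error on $\mathcal C$ to zero. It then stays zero under all later gains.

*Step 2: arbitrary schedules.* Choose $\rho_*<\sigma<\rho'<\rho$ and a constant $c$ satisfying (6). For each component, we divide time into epochs and each epoch into rounds. Suppose the current epoch began at $k_0$ and a round begins at $k$. Put $\Psi=\Phi_{\mathcal C}(k,k_0)$, and let $t\ge1$ be the least integer with

$$c\sigma^t\|\Psi\|\le(\rho')^{k+t-k_0}.$$

Propagate the columns of $\Psi$ with zero gains for as long as all their innovations are zero. There are two cases.

- All columns are silent on $[k,k+t)$. Then we end the epoch at $k+t$. By (5) and (6), $\|\Phi_{\mathcal C}(k+t,k_0)\|\le(\rho')^{k+t-k_0}$.
- Some column first has a nonzero innovation at a time $k'<k+t$. Then we remove that column by Step 1 with $d'=d$, and begin a new round at $k'+d+1$.

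In the second case, only finitely many continuations of the schedule over the next $d$ instants are compatible with Assumption 1. We choose the gains on $[k',k'+d)$ to satisfy (8) for all of them. We make every choice by a fixed rule, depending only on the selection matrices seen since $k_0$.

The second case increases the number of zero columns, so an epoch has at most $|\mathcal C|m+1$ rounds. If finitely many histories are possible at the start of a round, then $t$ is bounded and finitely many are possible at its end. By induction, the epochs have bounded length and the gains take finitely many values.

Every interval consists of complete epochs and at most two pieces of bounded length. Hence $\|\Phi_{\mathcal C}(k+t,k)\|\le c'(\rho')^t$ for all $k,t$. The couplings between components are bounded and triangular, so variation of constants gives $\|\Phi(k+t,k)\|\le c''(1+t)^{L-1}(\rho')^t$. The rate $\rho$ is achieved, which proves (a).

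*Step 3: periodic schedules.* By the Cayley–Hamilton theorem for $A^p$, a vector silent on $[0,pm)$ is silent forever. Thus $\mathcal Z_{\mathcal C}$ is $\bar A^p$-invariant. Let $\varrho$ denote the right side of (7). Definition (6) gives $\varrho\le\rho_*$.

Consider stage $s$ of Algorithm 1, and let $\mathcal C$ be the component that supports the $s$th unit vector. Condition on the gains before time $(s-1)N$. This fixes the test error $u$ on $\mathcal C$ at that time.

If $u\in\mathcal Z_{\mathcal C}$, then (5) shows that the test error is in $\mathcal Z_{\mathcal C}$ at time $T$. Otherwise, a first nonzero innovation occurs at some $k'\le(s-1)N+pm-1$. Neither $k'$ nor the error at $k'$ depends on the gains of stage $s$. Since $sN-1-k'\ge d$, Step 1 shows that the test error on $\mathcal C$ is almost surely zero from time $sN$ onward.

The unit vectors form a basis. Hence, almost surely and for every component,

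$$\operatorname{range}\Phi_{\mathcal C}(T,0)\subseteq\mathcal Z_{\mathcal C},\qquad \Phi_{\mathcal C}(T,0)=\bar A^T\ \text{ on }\mathcal Z_{\mathcal C},\tag{9}$$

where $\bar A^T$ is the $T$th power. The spectral radius of $\Phi(T,0)$ is therefore $\varrho^T$, and the periodic gains achieve every rate above $\varrho$. Part (a) now gives $\rho_*\le\varrho$, proving (7).

If $\varrho\ge1$, some real vector in some $\mathcal Z_{\mathcal C}$ does not decay under $\bar A^p$, and by (5) no gains affect it. If $\varrho=0$, then $\Phi(T,0)$ is nilpotent. If in addition there is only one component, $e(T)$ is silent forever and is annihilated by a power of $\bar A$. Then $e(T+m)=\bar A^me(T)=0$. ∎

**Remark 1.** The gains in Step 2 are computed from the model of the whole network. Given $c$, $\sigma$, and $d$, they need no knowledge of future selections.

We next ask when partial sharing costs nothing in rate. A schedule is *covering* if, for some $b$, every link carries every entry at least once in any $b$ consecutive instants. Condition (i) below is an analogue of the classical nonpathological sampling condition [16].

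**Theorem 2.** *Let Assumption 1 hold and let the schedule be covering. Then $\rho_*=\rho_c$ in each of the following cases:*

*(i) the schedule has period $p$, and distinct eigenvalues of $A$ have distinct $p$th powers;*

*(ii) the schedule is constant on each interval $[qm,(q+1)m)$, $q\ge0$, and $A$ is arbitrary.*

*Proof.* If $\xi$ is unobservable from a source, the vector with all blocks equal to $\xi$ is silent forever on that source. Hence $\rho_*\ge\rho_c$.

For the converse, suppose that a real or complex vector $u$ satisfies $Z_{\mathcal C}(k)u=0$ at $b$ consecutive instants. Set $u_j=0$ outside $\mathcal C$. Summing over these instants gives

$$H_iu_i=0,\qquad\sum_{j\in\mathcal N_i}W_{ij}(u_j-u_i)=0,\qquad i\in\mathcal C,$$

with positive definite diagonal matrices $W_{ij}$. Fix an entry and an agent of $\mathcal C$ at which its modulus is largest. If this agent has in-neighbors, its value is an average of theirs with positive weights, so they all have the same value. Repeating this argument along the links shows that

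$$\text{all blocks of }u\text{ are equal, and they are zero unless }\mathcal C\text{ is a source.}\tag{10}$$

In case (i), suppose $\rho_*>0$. By (7), the complexification of some $\mathcal Z_{\mathcal C}$ contains $u\ne0$ with $\bar A^pu=\nu u$ and $|\nu|=\rho_*^p$. The polynomial $\lambda^p-\nu$ has simple roots, so

$$\ker(A^p-\nu I)=\bigoplus_{\lambda^p=\nu}\ker(A-\lambda I).$$

Only one summand is nonzero, and thus $\bar Au=\lambda u$ with $|\lambda|=\rho_*$. Silence now gives $Z_{\mathcal C}(k)u=0$ for all $k$. By (10), $\lambda$ is unobservable from a source, so $\rho_*\le\rho_c$.

In case (ii), put $t_0=b+2m$ and let $u$ be silent on $[k,k+t)$ with $t\ge t_0$. The holding intervals contained in $[k,k+t_0)$ cover at least $b$ consecutive instants. On each of them, a constant matrix $Z_{\mathcal C}$ annihilates $\bar A^su$ for $m$ consecutive values of $s$. By the Cayley–Hamilton theorem, it does so for all larger $s$ as well.

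Thus (10) applies to $\bar A^su$ for every $s\ge t_0$. Either $\bar A^{t_0}u=0$, or $\mathcal C$ is a source and all blocks of $\bar A^{t_0}u$ equal one vector of its unobservable subspace. This gives (6) for every $\sigma>\rho_c$, with the values $t<t_0$ absorbed into the constant. ∎

Theorems 1 and 2 give the following counterpart of [1, Theorem 1].

**Corollary 1.** *Consider a fixed directed graph in which each agent has an in-neighbor or a nonzero $H_i$, and any $l\ge1$. Let the agents use the held shift. Gains that make (3) asymptotically stable exist if and only if every source is collectively detectable. Algorithm 1, with $N$ as in Theorem 1, almost surely achieves every rate above $\rho_c$. It gives finite-time convergence if every source is collectively observable.*

*The same holds for the ordinary shift if $\gcd(\tau,m)=1$ and distinct eigenvalues of $A$ have distinct $m$th powers.*

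A schedule satisfying (ii) with period $m\lceil m/l\rceil$ is obtained by covering the entries with $\lceil m/l\rceil$ groups of size $l$ and holding each group for $m$ instants. For schedules common to all agents and $l\le m/4$, the next result, with $\ell=l$, shows that this period is optimal up to a constant factor.

**Theorem 3.** *Let the graph be strongly connected with $L\ge2$, and let the schedule have period $p$. Suppose that, at each instant, the links entering or leaving some fixed agent $i$ carry at most $\ell$ distinct entries, where $1\le\ell\le m/4$. If $p\le m^2/(8\ell)$, there is a collectively observable system for which (3) has an unbounded solution under every choice of gains.*

*Proof.* Let $\mathcal T_r\subseteq[0,p)$ be the set of instants at which entry $r$ travels on those links, and put $s=\lfloor m/4\rfloor\ge\ell$. There is a set $\mathcal R$ of $2s$ entries with $|\mathcal T_r|\le s$. Otherwise, more than $m/2$ entries would have $|\mathcal T_r|>m/4$, contradicting $\sum_r|\mathcal T_r|\le p\ell\le m^2/8$.

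Let $\mathcal W$ be the $2s$-dimensional space of real homogeneous polynomials of degree $2s-1$ in two variables. Put $\zeta_k=(\cos(\pi k/p),\sin(\pi k/p))$. The points $\zeta_0,\dots,\zeta_{p-1}$ are pairwise nonproportional, so evaluations at any $2s$ or fewer of them are linearly independent on $\mathcal W$. For $r\in\mathcal R$, let $\mathcal W_r$ consist of the polynomials that vanish at $\zeta_k$ for all $k\in\mathcal T_r$. Then $\dim\mathcal W_r\ge s$.

Rado's theorem [17] states that linearly independent $f_r\in\mathcal W_r$, $r\in\mathcal R$, exist if

$$\dim\sum_{r\in\mathcal R'}\mathcal W_r\ge|\mathcal R'|\quad\text{for all }\mathcal R'\subseteq\mathcal R .$$

This is clear when $|\mathcal R'|\le s$. Let $|\mathcal R'|>s$, and consider a functional that annihilates the sum. For each $r\in\mathcal R'$, it is a combination of the evaluations indexed by $\mathcal T_r$. Any two such representations involve at most $2s$ points and hence coincide. They are therefore supported on $\bigcap_{r\in\mathcal R'}\mathcal T_r$, which is empty because $|\mathcal R'|>\ell$. The functional is zero, so the sum is $\mathcal W$ and Rado's condition holds.

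The resulting $f_r$ form a basis of $\mathcal W$. Let $\xi(k)\in\mathbb R^m$ have entry $2^kf_r(\zeta_k)$ for $r\in\mathcal R$ and zero elsewhere. Rotation of the variables by $\pi/p$ maps $\mathcal W$ to itself, so $\xi(k+1)=A\xi(k)$ for a fixed real matrix $A$. Moreover, $\xi(0)\neq0$ and $\xi(k+p)=-2^p\xi(k)$.

Take $H_i=0$ and $H_j=I$ for $j\ne i$. The error equal to $\xi(k)$ at agent $i$ and zero elsewhere produces no innovation. It is thus an unbounded solution for all gains. ∎

Finally, we return to the gains of [1], which are

$$K_i(k)=AP_i(k)H_i^{\mathrm T}\big(R_i+H_iP_i(k)H_i^{\mathrm T}\big)^{-1},\qquad C_i(k)=\gamma A\bar M_i^{-1}(k).$$

Here $\bar M_i(k)=P_i^{-1}(k)+H_i^{\mathrm T}R_i^{-1}H_i$ and $P_i(k+1)=A\bar M_i^{-1}(k)A^{\mathrm T}+Q$, with $P_i(0)\succ0$. This is the local Kalman recursion, which is bounded when $(A,H_i)$ is detectable. We use the weighted norms of [1], [2], taking a maximum over the agents in place of a sum.

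**Proposition 1.** *Let $Q\succeq qI$ with $q>0$, and let $\Delta\ge1$ bound the in-degrees. Suppose every $(A,H_i)$ is detectable, and put $\beta=\sup_{i,k}\|P_i(k)\|$. For $0\le\gamma\le q/(4\Delta\beta^2)$, these gains give exponential stability under every schedule. If instead some $(A,H_i)$ is not detectable, then $C_i(k)$ is unbounded for every $\gamma>0$.*

*Proof.* Put $a=q/\beta\in(0,1]$ and $V(k)=\max_i\|P_i^{-1/2}(k)e_i(k)\|$. By the matrix inversion lemma,

$$e_i(k+1)=A\bar M_i^{-1}(k)\Big(P_i^{-1}(k)e_i(k)+\gamma\sum_{j\in\mathcal N_i}S_{ij}(k)\big(e_j(k)-e_i(k)\big)\Big).$$

We have $A\bar M_i^{-1}(k)A^{\mathrm T}\preceq(1-a)P_i(k+1)$ and $\bar M_i^{-1}(k)\preceq P_i(k)\preceq\beta I$. The sum has norm at most $2\Delta\sqrt\beta\,V(k)$. Therefore

$$V(k+1)\le\sqrt{1-a}\,(1+2\gamma\Delta\beta)V(k)\le\sqrt{1-a}\,(1+a/2)V(k).$$

The last factor is less than one, and $V(k)$ is uniformly equivalent to $\|e(k)\|$.

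If one sequence $P_i(k)$ is bounded, the same estimate with $\gamma=0$ shows that $A-K_i(k)H_i$ is exponentially stable. This forces $(A,H_i)$ to be detectable. Without detectability, $C_i(k)A^{\mathrm T}=\gamma(P_i(k+1)-Q)$ is thus unbounded. ∎

## V. Resilience of the Filter to Byzantine Attacks

In [1], the attackers choose both their perturbations and their selection matrices. We consider these in turn.

Noise adds $n(k)=\mathrm{col}(K_i(k)v_i(k)-w(k))$ to the stacked recursion (3). The attack adds $\Gamma(k)\delta(k)$, where $\Gamma(k)$ has blocks $C_i(k)S_{ij}(k)$ on the links. For gains that achieve a rate $\rho<1$ with constant $c$, and a square-integrable initial error, Minkowski's inequality gives

$$\sqrt{\mathrm{NMSE}}\le\frac{c}{1-\rho}\Big(\sup_k\sqrt{\mathbb E\|n(k)\|^2}+\sqrt\eta\,\sup_k\|\Gamma(k)\|\Big).\tag{11}$$

The perturbations may be biased, coordinated, and dependent on the data.

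Changing the selection matrices can invalidate gains designed for one schedule. One longer gain sequence can serve all possibilities.

**Corollary 2.** *Fix $A,H_1,\dots,H_L$ and a finite family of graphs on $\mathcal V$ with $p$-periodic schedules, each satisfying Assumption 1. There is one periodic gain sequence that achieves, for each member of the family, every rate above that member's $\rho_*$.*

*Proof.* For each member, take one period of gains satisfying (9), and concatenate these segments. All their lengths are multiples of $p$. Fix a member and one of its components. Its own segment maps every error into $\mathcal Z_{\mathcal C}$. By (5), every segment preserves $\mathcal Z_{\mathcal C}$ and acts on it as a power of $\bar A$. Thus (9) holds for the concatenation. ∎

In particular, for a collectively detectable system with $L\ge2$, one gain sequence stabilizes the held-shift filter on all strongly connected graphs and for all initial selections. Attackers who choose their initial selections then cannot destroy stability. The period given by this construction can be exponentially long.

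## VI. Byzantine Attack Design Against Arbitrary Gains

In the small-gain approximation of [1, Section V], the contribution of the attack is proportional to $p_e$, so sharing less is beneficial. This can reverse when the agents depend on their neighbors. The proof adapts the standard information argument behind signal-to-noise limits for unstable systems [18], [19].

Let $B=|\mathcal B|\ge1$, and let $\mathcal U$ be a nonempty set of regular agents whose in-neighbors lie in $\mathcal U\cup\mathcal B$. Within the subspace unobservable from $\mathcal U$, let $\mathcal X$ be the invariant subspace for the eigenvalues of modulus greater than one. Assume $\mathcal X\ne\{0\}$, and put $\mu=|\det(A|\mathcal X)|>1$.

**Theorem 4.** *Let $x(0)$ be Gaussian with positive definite covariance and independent of the noises. Let the schedule, gains, and initial estimates be deterministic. Suppose each Byzantine agent broadcasts $l$ entries per instant and uses independent perturbations $\delta_j(k)\sim\mathcal N(0,\frac{\eta}{Bm}I)$, with $\eta>0$, independent of $x(0)$ and the noises. Then, for all such gains and schedules,*

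$$\mathrm{NMSE}\ \ge\ \frac{\eta\,p_e}{B+1}\Big(\mu^{2/(Bl)}-1\Big).\tag{12}$$

*Proof.* Assume the NMSE is finite, and fix $i\in\mathcal U$. Let $\Pi$ be the orthogonal projection onto $\mathcal X$, and put $\theta=\Pi x(0)$. Let $\psi(k)\in\mathbb R^{Bl}$ collect the Byzantine messages. Let $\mathcal F_k$ be generated by $(I-\Pi)x(0)$, all process and measurement noises, and $\psi(0),\dots,\psi(k-1)$.

Both $x(k)-A^k\theta$ and the measurements in $\mathcal U$ are $\mathcal F_0$-measurable. Hence $\hat x_i(k)$ is $\mathcal F_k$-measurable.

Subtracting the corresponding entries of $\hat x_i(k)$ from $\psi(k)$ leaves the selected entries of $e_j(k)-e_i(k)+\delta_j(k)$, $j\in\mathcal B$. Since $\sum_{j\in\mathcal B}\|e_j-e_i\|^2\le(B+1)\|e\|^2$, their total second moment is at most $(B+1)\mathbb E\|e(k)\|^2+\eta p_e$. The Gaussian maximum-entropy bound then bounds the differential entropy $h(\psi(k)\mid\mathcal F_k)$ from above. Also, $h(\psi(k)\mid\mathcal F_k,\theta)$ is at least the entropy of the $Bl$ fresh perturbation entries. The mutual information therefore satisfies

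$$I(\theta;\psi(k)\mid\mathcal F_k)\le\frac{Bl}{2}\log\Big(1+\frac{(B+1)\mathbb E\|e(k)\|^2}{\eta p_e}\Big).\tag{13}$$

On the other hand, $\Pi e_i(t)+A^t\theta$ is $\mathcal F_t$-measurable. Taking entropies on $\mathcal X$, we get $h(\theta\mid\mathcal F_t)+t\log\mu\le h(\Pi e_i(t))$. The chain rule gives

$$\sum_{k<t}I(\theta;\psi(k)\mid\mathcal F_k)=h(\theta\mid\mathcal F_0)-h(\theta\mid\mathcal F_t)\ge h(\theta\mid\mathcal F_0)+t\log\mu-h(\Pi e_i(t)).$$

Here $h(\theta\mid\mathcal F_0)$ is finite, and $h(\Pi e_i(t))$ is bounded above because the NMSE is finite. Dividing by $t$, using (13), and letting $t\to\infty$ yields

$$\log\mu\le\frac{Bl}2\log\Big(1+\frac{(B+1)\,\mathrm{NMSE}}{\eta p_e}\Big),$$

which is (12). ∎

The right side of (12) is strictly decreasing in $l$.

## VII. Illustrative Examples

Each example has two agents linked in both directions. The matrix $J$ denotes the right-circular shift.

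**Example 1 (cooperation through single entries).** Let $A=2I_2$, $H_1=[1\;\;1]$, and $H_2=[1\;\;{-1}]$. Neither agent can estimate either entry alone. Let both send entry 1 at even times and entry 2 at odd times. All gains not listed are zero.

- At $k=0$, the gains $K_i=H_i^{\mathrm T}$ leave errors $e_1=a[1\;\;{-1}]^{\mathrm T}$ and $e_2=b[1\;\;1]^{\mathrm T}$ for some $a,b$.
- At $k=1$, the gain $C_1=-2[1\;\;{-1}]^{\mathrm T}[0\;\;1]$ gives $e_1=-2b[1\;\;{-1}]^{\mathrm T}$ and $e_2=2b[1\;\;1]^{\mathrm T}$.
- At $k=2$, the gains $C_1=[1\;\;{-1}]^{\mathrm T}[1\;\;0]$ and $C_2=[1\;\;1]^{\mathrm T}[1\;\;0]$ set both errors to zero.

**Example 2 (failure of the ordinary shift).** Let $A=2J$, $H_1=I$, and $H_2=0$. Let both agents use the ordinary shift with $\tau=1$ and the same initial selection $S(0)$, of any rank $l<m$. Then $S(k)A^k=A^kS(0)$, so every error with $e_1(0)=0$ and $e_2(0)\in\ker S(0)$ is silent. Hence $\rho_*=2$, although $\rho_c=0$. With the held shift, Corollary 1 gives finite-time convergence even for $l=1$.

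**Example 3 (the gain bound of [1]).** Take $m=16$, $l=\tau=1$, $A=J$, $H_i=R_i=P_i(0)=I$, and $Q=I/2$. Then $P_i(k)=I$, and the bound in [1, Eq. (22)] allows $\gamma\le2$. Suppose the initial selections coincide, which has probability $1/16$ under independent uniform initialization. The disagreement then obeys

$$e_1(k+1)-e_2(k+1)=J\big(\tfrac12I-\gamma S(k)\big)\big(e_1(k)-e_2(k)\big).$$

A disagreement that starts in the selected entry moves with the selection and is multiplied by $\frac12-\gamma$ at each step. It diverges for $\gamma>3/2$. This affects the explicit bound only, and Proposition 1 confirms stability for small $\gamma$.

**Example 4 (tightness of the attack bound).** Let $A=\lambda I_m$ with $\lambda>1$, $H_1=I$, $H_2=0$, and $\mathcal B=\{1\}$. Then (12) equals $\frac12\eta p_e(\lambda^{2m/l}-1)$. Suppose $l$ divides $m$, and let agent 1 send disjoint groups of $l$ entries in turn. With $K_1=C_2=\lambda I$ and $C_1=K_2=0$, the attack of Theorem 4 contributes exactly $\eta p_e\sum_{t=1}^{m/l}\lambda^{2t}$ to the NMSE. This is $2\lambda^2/(\lambda^2-1)$ times the lower bound. The exponential dependence on $m/l$ in (12) is therefore attained.

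## VIII. Conclusion

Under Assumption 1, this paper determined the optimal decay rate of the partial-sharing consensus filter, and gave a local design that attains it for periodic schedules. With the held shift on a fixed network, one entry per instant gives the same stability condition and the same rate as unrestricted communication. Sharing less can nevertheless make the filter much more sensitive to attacks.

The design optimizes the rate and not the mean squared error. Each agent stores $T$ gain matrices, and the constants in (11) may be very large. We make no claim for unbounded attacks or for attacks during the design phase. Finding the shortest gain period and the least noise amplification remains open.
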